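# The Exact Step-Size Range of Randomised Block Coordinate Douglas–Rachford Splitting, and Asynchronous Decentralised ADMM for Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Randomised Block Coordinate Douglas–Rachford Splitting (RBC-DRS) for the sum of a smooth function and a lower semicontinuous function, neither of which need be convex or separable. The convergence theorem of Mafakheri, Manton and Shames requires more than half of the coordinates to be updated at every iteration. We remove this requirement, add a rate, and give a step-size condition that is necessary and sufficient over the problem class. When a fraction $\pi$ of the coordinates is updated, the largest admissible step-size is asymptotic to $\sqrt{\pi}/(2(L+\ell))$ as $\pi\to0$, where $L$ and $\ell$ are the smoothness and weak convexity constants of the smooth term. If the nonsmooth term is weakly convex, a step-size independent of $\pi$ suffices. We also prove that asynchronous decentralised ADMM approaches stationarity on nonconvex problems even when only one edge is active at a time.

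## I. Introduction

Many problems in estimation and learning take the form

$$\min_{s\in\mathbb R^p}\ \varphi(s):=f(s)+g(s),\tag{1}$$

where both terms have tractable proximal mappings. Three instances motivate our results.

*Example 1.* In best subset selection, $f$ is a least squares loss and $g$ is the indicator of the vectors with at most a given number of nonzero entries. Neither term is separable, and $g$ is not weakly convex.

*Example 2.* In penalised robust regression, $f$ is a smooth nonconvex loss and $g$ is a convex or weakly convex penalty, such as the $\ell_1$ norm or the minimax concave penalty.

*Example 3.* In decentralised learning, $n$ agents without a coordinator solve

$$\min_{x\in\mathbb R^d}\ F(x):=\sum_{j=1}^n f_j(x),\tag{2}$$

where only agent $j$ knows $f_j$. Introducing local copies of $x$ gives (1), with both terms extended real-valued.

RBC-DRS applies the Douglas–Rachford update to a random subset of the coordinates. In Example 3 it becomes an asynchronous Alternating Direction Method of Multipliers (ADMM), in which groups of neighbouring agents wake up at random. The fewer coordinates a convergence theorem requires per iteration, the less coordination the network needs.

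**Related Works.** For convex problems, randomised DRS and the resulting asynchronous ADMM were introduced by Iutzeler et al. [2]; see also [3], [4]. Deterministic nonconvex DRS was analysed by Li and Pong [5]. Themelis and Patrinos [6] obtained its tight step-size range using the Douglas–Rachford envelope of [7].

The nonconvex block coordinate forward–backward method of [8] and the FedDR method of [9] allow small samples, but their smooth term is separable. Coordinate descent applied to smooth envelopes, which is a different iteration, is studied in [10]. For (2) on general graphs, synchronous primal–dual methods are analysed in [11], [12]. Asynchronous methods with nonconvex guarantees include a method of multipliers [13] and a gradient tracking scheme [14].

The closest work is that of Mafakheri, Manton and Shames [1]. They assume that $f$ is $L$-smooth and $\ell$-weakly convex, and that a fraction $\pi>1/2$ of the coordinates is sampled uniformly. Their main theorem states that, if the step-size $\gamma$ satisfies

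$$(1+\gamma L)^2+\gamma L^2+\tfrac52\gamma\ell+(1+\gamma)(1+\gamma\ell)^2(1-\pi)<\tfrac32,\tag{3}$$

then almost surely a merit function converges, the residuals are square summable, and all cluster points are stationary. Table I compares the available results.

**Table I.** Splitting methods for (1) with nonconvex $f$.

| Work | Term $f$ | Term $g$ | Fraction updated | Step-size condition |
|---|---|---|---|---|
| DRS [6] | smooth | nonconvex | $1$ | tight |
| Forward–backward [8] | smooth, separable | nonconvex | any | sufficient |
| FedDR [9] | smooth, separable | convex | any | sufficient |
| RBC-DRS [1] | smooth | nonconvex | above $1/2$ | sufficient |
| This work | smooth | nonconvex | any | necessary and sufficient |

**Our Contribution.**

- We prove the conclusions of [1] for every sampling probability, together with an $O(1/T)$ bound on the mean squared norm of a subgradient (Theorem IV.4). Our step-size range contains that of (3).
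- We show that this range cannot be enlarged, for any dimension $p$ and any sample size below $p$ (Theorem IV.5).
- For weakly convex $g$, we obtain a step-size that does not depend on the sampling probability (Theorem IV.6).
- We prove convergence of asynchronous ADMM for (2) with arbitrary positive activation probabilities (Theorem IV.12). The dependence of the penalty on the spectral gap is of the order already needed in the synchronous case (Remark IV.13).

As in [1], convergence refers to vanishing residuals and stationary cluster points. We do not claim that the whole sequence has a limit.

**Organisation.** Section II fixes notation and Section III describes the algorithms. Section IV states and proves the results. Section V evaluates the thresholds, and Section VI concludes. The Appendix collects the known results that we use.

## II. Notations and Preliminaries

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $\iota_S$ for the indicator of a set $S$, and $\Pi_S$ for the orthogonal projector onto a subspace $S$. The convex conjugate of $h$ is $h^*$ and its regular subdifferential is $\hat\partial h$. A point $x$ is stationary for $h$ if $0\in\hat\partial h(x)$. We set
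$$\mathrm{Prox}_{\gamma h}(s)=\arg\min_v\Big\{h(v)+\tfrac1{2\gamma}\|v-s\|^2\Big\}.$$

The class $\mathcal H[a,b]$ consists of the differentiable functions $h$ for which $h-\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-h$ are convex. Thus $\mathcal H[-L,L]$ is the class of $L$-smooth functions. The error of the trapezoidal rule is
$$\Theta_h(s,s'):=h(s)-h(s')+\tfrac12\langle\nabla h(s)+\nabla h(s'),s'-s\rangle .$$
It vanishes when $h$ is quadratic.

Initial points are deterministic. The $\sigma$-algebra $\mathcal F_k$ contains everything determined before the $k$-th sample is drawn, and $\mathbb E_k=\mathbb E(\,\cdot\mid\mathcal F_k)$.

## III. Algorithm Development

### A. The asynchronous algorithm

Let $\mathcal V_1,\dots,\mathcal V_m$ be groups of agents covering $[n]$, with $n\ge2$.

**Assumption III.1.** The subgraph induced by each group is connected, and so is the union of these subgraphs.

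Put $\mathcal N_j=\{i:j\in\mathcal V_i\}$, $n_j=|\mathcal N_j|$ and $N=\sum_jn_j$. Each pair $(i,j)$ with $j\in\mathcal V_i$ carries variables $z_{ij},y_{ij}\in\mathbb R^d$, so $z,y\in\mathbb R^p$ with $p=Nd$. Let $Z$ be the subspace of those $z$ for which $z_{ij}$ does not depend on $j$. The following is the method of [1], [2].

**Algorithm 1** (Asynchronous ADMM). Choose $\beta>0$, $x^0$, $z^0\in Z$ and $y^0\in Z^\perp$. At iteration $k$, draw $\mathcal S^k\subseteq[m]$.

1. Each agent $j\in\bigcup_{i\in\mathcal S^k}\mathcal V_i$ sets $x_j^{k+1}=\hat x_j^k$, where
$$\hat x_j^k:=\arg\min_x\Big\{f_j(x)+\frac\beta2\sum_{i\in\mathcal N_j}\|x-z_{ij}^k+y_{ij}^k/\beta\|^2\Big\}.$$
2. For $i\in\mathcal S^k$ and $j\in\mathcal V_i$, set
$$z_{ij}^{k+1}=\frac1{|\mathcal V_i|}\sum_{j'\in\mathcal V_i}\big(x_{j'}^{k+1}+y_{ij'}^k/\beta\big),\qquad y_{ij}^{k+1}=y_{ij}^k+\beta\big(x_j^{k+1}-z_{ij}^{k+1}\big).$$
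3. All other variables keep their values.

In the analysis, $\hat x_j^k$ is defined by the same formula for inactive agents as well.

### B. The underlying splitting method

Let $P^k$ be the projector onto the coordinates in a random set $\mathcal C^k\subseteq[p]$. RBC-DRS for (1), with step-size $\gamma>0$ and relaxation $\lambda>0$, is

$$u^k=\mathrm{Prox}_{\gamma f}(s^k),\quad v^k\in\mathrm{Prox}_{\gamma g}(2u^k-s^k),\quad r^k=v^k-u^k,\quad s^{k+1}=s^k+\lambda P^kr^k.\tag{4}$$

To write (2) in this form, define $(\mathcal Tx)_{ij}=x_j$, let $U$ be the range of $\mathcal T$, and set

$$f(\mathcal Tx)=\sum_jf_j(x_j),\qquad f=+\infty\ \text{ outside }U,\qquad g=\iota_Z.\tag{5}$$

By Assumption III.1, $C:=U\cap Z$ consists of the vectors whose $N$ components all agree. We measure connectivity by

$$\mu:=\min_{u\in U\setminus C}\frac{\operatorname{dist}(u,Z)^2}{\operatorname{dist}(u,C)^2}\in(0,1].\tag{6}$$

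When the groups are the edges of the graph, $\mu$ is half the spectral gap of the normalised Laplacian.

**Remark III.2.** If some agent belongs to two groups, then $U\ne\mathbb R^p$ and the function $f$ in (5) is not smooth. A theorem for smooth $f$ therefore does not transfer to Algorithm 1, although [1] takes this route. Section IV-C gives a direct proof.

## IV. Convergence Analysis

We first recall the link between the two algorithms. We then analyse (4) for smooth $f$, and finally return to the network.

### A. Equivalence of Algorithm 1 and RBC-DRS

The following correspondence is known [1], [2].

**Lemma IV.1.** *Let each $f_j$ be $n_jL$-smooth, let $\beta>L$, and put $s^k=z^k-y^k/\beta$. Then $s^k$ follows (4) for the functions (5), with $\gamma=1/\beta$, $\lambda=1$, and $P^k$ the projector onto the active groups. Moreover, with $R=2\Pi_Z-I$,*
$$z^k=\Pi_Zs^k,\qquad u^k=\mathcal T\hat x^k,\qquad r^k=R(u^k-z^k).$$

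*Proof.* Step 2 preserves $z\in Z$ and $y\in Z^\perp$, so $z^k=\Pi_Zs^k$. The definition of $\hat x^k$ says that $\mathcal T\hat x^k=\mathrm{Prox}_{\gamma f}(s^k)$. Hence $r^k=\Pi_Z(2u^k-s^k)-u^k=R(u^k-z^k)$. On an active group, $z^{k+1}$ agrees with $\Pi_Zu^k$, so $s^{k+1}$ agrees with $2\Pi_Zu^k-u^k-y^k/\beta=s^k+r^k$. ∎

### B. Convergence of RBC-DRS

**Assumption IV.2.** We have $f\in\mathcal H[-\ell,L]$ with $-L<\ell\le L$. The function $g$ is proper and lower semicontinuous, and $\varphi_\star:=\inf\varphi>-\infty$.

Every $L$-smooth $f$ qualifies with $\ell=L$.

**Assumption IV.3.** The selection $v^k$ is $\mathcal F_k$-measurable, and $\mathbb P(j\in\mathcal C^k\mid\mathcal F_k)=\pi\in(0,1]$ for all $j$ and $k$. Also $0<\lambda\le1/\pi$.

Uniformly drawn sets of size $\tau$ give $\pi=\tau/p$. The range of $\lambda$ includes the value $1$ used in the statement of the theorem in [1] and the value $1/\pi$ used in its proof.

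Let $\gamma L<1$. With $u=\mathrm{Prox}_{\gamma f}(s)$, define
$$Q(s,v):=f(u)+\langle\nabla f(u),v-u\rangle+\tfrac1{2\gamma}\|v-u\|^2,\qquad\mathcal D(s):=\min_v\{Q(s,v)+g(v)\}.$$
The function $\mathcal D$ is the Douglas–Rachford envelope [6], [7]. Smoothness gives

$$\tfrac{1-\gamma L}{2\gamma}\|v-u\|^2\le Q(s,v)-f(v)\le\tfrac1\gamma\|v-u\|^2.\tag{7}$$

Hence the minimum is attained and $\mathcal D\ge\varphi_\star$. Since $s=u+\gamma\nabla f(u)$, the set of minimisers is $\mathrm{Prox}_{\gamma g}(2u-s)$. The merit function of [1], evaluated at $(u^k,v^k,s^k)$, equals $\mathcal L^k:=\mathcal D(s^k)-\|r^k\|^2/\gamma$. We put $\Delta=\mathcal D(s^0)-\varphi_\star$.

Our step-size condition uses the constants
$$q_-=\frac{1-\gamma L}{1+\gamma L},\qquad q_+=\frac{1+\gamma\ell}{1-\gamma\ell},\qquad c=\frac{q_++q_-}2,\qquad\rho=\frac{q_+-q_-}2>0,$$
$$\theta=\frac\lambda4(2c+1),\qquad A=c-\frac\lambda4(c^2+c+\rho^2),$$
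$$\Omega_1=\sqrt{\theta^2-2\theta+1/\pi},\qquad\Omega_2=\theta(1-\pi)+|1-\theta\pi|.$$
Set $\Omega=\Omega_1$ if $2\theta\pi\le1$, and $\Omega=\Omega_2$ otherwise. The condition is

$$\boxed{\ \gamma L<1\quad\text{and}\quad\kappa:=A-\rho\,\Omega>0.\ }\tag{8}$$

Remark IV.10 gives a more explicit form. The next two theorems are our main result.

**Theorem IV.4.** *Under Assumptions IV.2 and IV.3 and condition (8), the following hold.*

*i. Almost surely, $\mathcal D(s^k)$, $\mathcal L^k$ and $\varphi(v^k)$ converge to a common finite limit $\varphi_\infty$.*

*ii. There are subgradients $\nu^k\in\hat\partial\varphi(v^k)$ such that, for all $T\ge1$,*
$$\sum_{k\ge0}\mathbb E\|r^k\|^2\le\frac{\gamma\Delta}{\lambda\pi\kappa},\qquad\frac1T\sum_{k<T}\mathbb E\|\nu^k\|^2\le\frac{4\Delta}{\gamma\lambda\pi\kappa\,T}.$$

*iii. Almost surely, $(u^k)$ and $(v^k)$ have the same cluster points. Each of them is stationary and has value $\varphi_\infty$. If $\varphi$ is coercive, both sequences are almost surely bounded.*

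*If $\pi<1$ and we only assume $\mathbb P(j\in\mathcal C^k\mid\mathcal F_k)\ge\pi$, the theorem holds with $\kappa$ replaced throughout by $\kappa_1:=A-\rho\Omega_1$.*

**Theorem IV.5.** *Let $1\le\tau<p$, $\pi=\tau/p$, $-L<\ell\le L$ and $\gamma,\lambda>0$, and suppose that (8) fails. Then there are $f$ and $g$ satisfying Assumption IV.2, with $g$ prox-bounded and $\arg\min\varphi\neq\emptyset$, and a selection of $\mathrm{Prox}_{\gamma g}$, with the following property. For $s^0=0$ and every sequence of sets $\mathcal C^k$ of size $\tau$,*
$$\|r^k\|^2\ge p\qquad\text{for all }k.$$
*Except in the boundary cases $\gamma L=1$ and $\kappa=0$, this holds for every selection, and $\varphi$ is coercive.*

The obstruction disappears when $g$ is weakly convex.

**Theorem IV.6.** *Let Assumptions IV.2 and IV.3 hold with $\lambda=1$, and let $g+\frac\sigma2\|\cdot\|^2$ be convex for some $\sigma\ge0$. If $\gamma\max\{L,\sigma\}\le1/9$, then conclusions i–iii of Theorem IV.4 hold for every $\pi\in(0,1]$, with $\kappa$ replaced by $1/80$.*

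The proofs rest on three lemmas. In each of them, Assumption IV.2 holds and $\gamma L<1$.

**Lemma IV.7.** *The formula $\psi=2(\gamma f+\frac12\|\cdot\|^2)^*-\frac12\|\cdot\|^2$ defines a bijection $f\mapsto\psi$ from $\mathcal H[-\ell,L]$ onto $\mathcal H[q_-,q_+]$. Equivalently, $\psi=\frac c2\|\cdot\|^2+\rho h$, where $h$ ranges over all $1$-smooth functions. With $u=\mathrm{Prox}_{\gamma f}(s)$, we have $w:=\nabla\psi(s)=2u-s$ and*

$$\gamma Q(s,v)=\tfrac12\|v\|^2-\langle w,v\rangle+\tfrac14\|w\|^2+\tfrac12\psi^*(w).\tag{9}$$

*For any $s'$, with $w'=\nabla\psi(s')$,*

$$\gamma[Q(s',v)-Q(s,v)]=\big\langle w'-w,\ \tfrac14(s'-s)+\tfrac14(w'-w)-(v-u)\big\rangle+\tfrac\rho2\Theta_h(s,s').\tag{10}$$

*Proof.* By Lemma A.1, conjugation maps $\mathcal H[1-\gamma\ell,1+\gamma L]$ bijectively onto $\mathcal H[\frac1{1+\gamma L},\frac1{1-\gamma\ell}]$. The gradient of $(\gamma f+\frac12\|\cdot\|^2)^*$ at $s$ is $u$. This proves the first assertions.

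Applying Fenchel's equality twice gives
$$\psi^*(w)=\langle s,w\rangle-\psi(s)=2\gamma f(u)+\|u\|^2-\tfrac12\|s\|^2.$$
Since $\gamma\nabla f(u)=s-u$, both sides of (9) equal $\gamma f(u)+\frac12\|v\|^2-\langle w,v\rangle-\langle s,u\rangle+\frac32\|u\|^2$.

Fenchel's equality also gives $\psi^*(w')-\psi^*(w)=\frac12\langle s+s',w'-w\rangle+\Theta_\psi(s,s')$, and $\Theta_\psi=\rho\Theta_h$. Subtracting two copies of (9) and using $s+w=2u$ yields (10). ∎

**Lemma IV.8.** *Under Assumption IV.3,*
$$\mathbb E_k\mathcal D(s^{k+1})\le\mathcal D(s^k)-\frac{\lambda\pi\kappa}\gamma\|r^k\|^2.$$
*If the sampling probabilities are only bounded below by $\pi<1$, and $\kappa_1>0$, the same holds with $\kappa_1$ in place of $\kappa$.*

*Proof.* Drop the index $k$. Put $e=Pr$, $s'=s+\lambda e$ and $\zeta=(\nabla h(s')-\nabla h(s))/\lambda$. Then $\|\zeta\|\le\|e\|$, $\langle r,e\rangle=\|e\|^2$ and $w'-w=\lambda(ce+\rho\zeta)$.

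By the definition of $\mathcal D$, we have $\mathcal D(s')-\mathcal D(s)\le Q(s',v)-Q(s,v)$. Lemma A.2 gives $\Theta_h(s,s')\le\frac{\lambda^2}4(\|e\|^2-\|\zeta\|^2)$. Expanding (10), we obtain

$$\frac\gamma\lambda[\mathcal D(s')-\mathcal D(s)]\le-A\|e\|^2+\rho B_t,\qquad B_t:=\langle\theta e-r,\zeta\rangle+\frac t2\big(\|e\|^2-\|\zeta\|^2\big),\tag{11}$$

for $t=t_0:=\lambda(1-2\rho)/4$, and hence for every $t\ge t_0$. Note that

$$t_0\le\theta,\qquad t_0\le1/\pi-\theta.\tag{12}$$

The second inequality holds because $t_0+\theta=\frac\lambda2(1+q_-)\le\lambda\le1/\pi$. Since $\mathbb E_k\|e\|^2=\pi\|r\|^2$, it suffices to find $t\ge t_0$ with $\mathbb E_kB_t\le\pi\Omega\|r\|^2$.

*Case $2\theta\pi\le1$.* Take $t=\Omega_1$, which is at least $\theta$. Young's inequality gives

$$B_t\le\frac{\|\theta e-r\|^2}{2t}+\frac t2\|e\|^2=\frac{\|r\|^2+(\theta^2-2\theta)\|e\|^2}{2t}+\frac t2\|e\|^2.\tag{13}$$

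The conditional expectation of the right side is $\pi\Omega_1\|r\|^2$.

*Case $2\theta\pi>1$.* Take $t=|1/\pi-\theta|$, so that $t_0\le t\le\theta$. Let $\bar\zeta=\mathbb E_k\zeta$, and define
$$\sigma_\zeta^2=\mathbb E_k\|\zeta-\bar\zeta\|^2,\qquad\sigma_e^2=\mathbb E_k\|e-\pi r\|^2=\pi(1-\pi)\|r\|^2.$$
Since $\nabla h$ is nonexpansive, any two outcomes of the sampling satisfy $\|\zeta-\zeta'\|\le\|e-e'\|$. Squaring and averaging over two independent outcomes gives $\sigma_\zeta\le\sigma_e$. Separating means from fluctuations therefore yields
$$\mathbb E_kB_t\le t\Big[\pi\|r\|\|\bar\zeta\|+\tfrac12\big(\pi^2\|r\|^2-\|\bar\zeta\|^2\big)\Big]+\theta\Big[\sigma_e\sigma_\zeta+\tfrac12\big(\sigma_e^2-\sigma_\zeta^2\big)\Big].$$
Because $ab+\frac12(a^2-b^2)\le a^2$, this is at most $t\pi^2\|r\|^2+\theta\sigma_e^2=\pi\Omega_2\|r\|^2$.

*Unequal probabilities.* Observe that

$$\Omega_1^2=(1-\pi)\theta^2+\pi(1/\pi-\theta)^2.\tag{14}$$

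With (12) and $\pi<1$, this shows that $\Omega_1\ge t_0$ and $\Omega_1>0$. So (11) and (13) apply with $t=\Omega_1$. For $r\ne0$, they bound the expected left side of (11) by $\Gamma(\pi')\|r\|^2$, where $\pi'=\mathbb E_k\|e\|^2/\|r\|^2\ge\pi$ and $\Gamma$ is affine. Since $\Gamma(0)>0>-\pi\kappa_1=\Gamma(\pi)$, the function $\Gamma$ is decreasing, and $\Gamma(\pi')\le-\pi\kappa_1$. ∎

The last lemma is the usual limiting argument, as in [6], [8].

**Lemma IV.9.** *Along any run of (4) there are $\nu^k\in\hat\partial\varphi(v^k)$ with $\|\nu^k\|\le2\|r^k\|/\gamma$. If $r^k\to0$ and $\mathcal D(s^k)\to\varphi_\infty\in\mathbb R$, the run has the properties in parts i and iii of Theorem IV.4.*

*Proof.* By the optimality of $v^k$, we may take $\nu^k=\nabla f(v^k)-\nabla f(u^k)-r^k/\gamma$. Part i follows from (7), and it gives boundedness when $\varphi$ is coercive.

Suppose that $u^k\to\bar u$, or equivalently $v^k\to\bar u$, along a subsequence. Put $\bar s=\bar u+\gamma\nabla f(\bar u)$. Lower semicontinuity and the inequality $\mathcal D(s^k)\le Q(s^k,v)+g(v)$ give
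$$\varphi(\bar u)\le\varphi_\infty\le Q(\bar s,v)+g(v)\qquad\text{for all }v.$$
At $v=\bar u$ the right side is $\varphi(\bar u)$. Thus $\varphi(\bar u)=\varphi_\infty$ and $\bar u$ minimises $Q(\bar s,\cdot)+g$. Hence $0\in\nabla f(\bar u)+\hat\partial g(\bar u)=\hat\partial\varphi(\bar u)$. ∎

*Proof of Theorem IV.4.* By Lemma IV.8, we may apply Lemma A.3 to $\mathcal D(s^k)-\varphi_\star$. This gives the bound on the residuals and the almost sure convergence of $\mathcal D(s^k)$. In particular, $r^k\to0$ almost surely. Lemma IV.9 gives the remaining claims. ∎

*Proof of Theorem IV.5.* Prox-boundedness follows from Assumption IV.2, because $g\ge\varphi_\star-f$.

Suppose first that $\gamma L\ge1$. We use a two-point example in the spirit of [6]. Take $f=\frac L2\|\cdot\|^2$ and $g=\iota_{\{\mathbf 1,-\mathbf 1\}}$. Then $2u-s=(1-\gamma L)u$, so we can select $v$ with $\langle v,u\rangle\le0$. Every selection has this property if $\gamma L>1$. It follows that $\|v-u\|^2\ge p$.

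Now let $\gamma L<1$ and $\kappa\le0$. We confine the iterates to $\Lambda=\Lambda_0\cup\Lambda_1$, where
$$\Lambda_0=\{s\in\lambda\mathbb Z^p:\langle\mathbf 1,s\rangle=0\},\qquad\Lambda_1=\{s\in\lambda\mathbb Z^p:\langle\mathbf 1,s\rangle=\lambda\tau\}.$$
Put $r_s=\mathbf 1$ on $\Lambda_0$ and $r_s=-\mathbf 1$ on $\Lambda_1$. For any projector $P$ onto $\tau$ coordinates, the map $s\mapsto s+\lambda Pr_s$ sends each of these two layers into the other. It therefore suffices to build $f$ and $g$ whose residual at each $s\in\Lambda$ is $r_s$.

*Step 1: the function $f$.* If $2\theta\pi\le1$, let $(\xi,\eta)=(\theta,\theta-1/\pi)/\Omega_1$. Otherwise let $(\xi,\eta)=(1,\operatorname{sign}(\theta\pi-1))$, with $\operatorname{sign}0=1$. In both cases, using (14) in the first,

$$0<\xi\le1,\qquad(1-\pi)\xi^2+\pi\eta^2=1,\qquad\theta(1-\pi)\xi+(\theta\pi-1)\eta=\Omega.\tag{15}$$

Let $J=\mathbf 1\mathbf 1^{\mathsf T}/p$ and $H=\xi(I-J)+\eta J$. For $s,s'\in\Lambda$, put $e=(s'-s)/\lambda\in\mathbb Z^p$.

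If the two points lie in the same layer, then $Je=0$ and $\|He\|\le\|e\|$. If they lie in different layers, then
$$\langle r_s,e\rangle=\tau,\qquad\|Je\|^2=\tau\pi,\qquad\|e\|^2\ge\sum_j|e_j|\ge\tau.$$
By (15), $\|He\|^2=\xi^2(\|e\|^2-\tau)+\tau\le\|e\|^2$.

The values $\frac12\langle s,Hs\rangle$ and gradients $Hs$ have zero trapezoidal error. By Lemma A.2, some $1$-smooth $h$ interpolates them on $\Lambda$. Let $f\in\mathcal H[-\ell,L]$ correspond to $h$ as in Lemma IV.7. Set $u_s=\mathrm{Prox}_{\gamma f}(s)$ and $v_s=u_s+r_s$.

*Step 2: comparison of the models.* On $\Lambda$ we have $\nabla\psi(s)=q_1(I-J)s+q_2Js$, where $q_1=c+\rho\xi>0$ and $q_2=c+\rho\eta$. Put
$$\alpha=\tfrac{\lambda^2}4(q_1^2+q_1)>0,\qquad\Phi(s,s')=\gamma[Q(s',v_s)-Q(s,v_s)].$$
By (10), $\Phi(s,s')=\alpha\|e\|^2$ within a layer. Between layers, (10) gives
$$\Phi(s,s')=\alpha(\|e\|^2-\tau)+\lambda\tau\Big\{\tfrac\lambda4\big[(1-\pi)(q_1^2+q_1)+\pi(q_2^2+q_2)\big]-q_2\Big\}.$$
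By (15), the expression in braces equals $-A+\rho\Omega=-\kappa\ge0$. Let $\varepsilon=\min\{\alpha,-\lambda\kappa\}/(2\lambda)\ge0$. Integer vectors satisfy $\|e\|^2\ge\|e\|$, so in both cases

$$\Phi(s,s')\ge2\varepsilon\|s'-s\|.\tag{16}$$

*Step 3: the function $g$.* We have $(I-J)v_s=\frac{1+q_1}2(I-J)s$. Since $0<\tau<p$, no two distinct points of $\Lambda$ differ by a multiple of $\mathbf 1$. Hence the points $v_s$ are distinct. Each bounded set contains finitely many of them, since $Js$ takes only two values. Define
$$g(v_s)=\varepsilon\|s\|/\gamma-Q(s,v_s)\quad(s\in\Lambda),\qquad g=+\infty\ \text{ elsewhere}.$$
This function is proper and lower semicontinuous. By (7), $\varphi(v_s)\ge(\varepsilon\|s\|-p)/\gamma$. By (16),
$$\gamma[Q(s',v_s)+g(v_s)]=\Phi(s,s')+\varepsilon\|s\|\ge\varepsilon\|s'\|+\varepsilon\|s'-s\|,$$
with equality at $s=s'$. Thus $v_{s'}\in\mathrm{Prox}_{\gamma g}(2u_{s'}-s')$ for every $s'\in\Lambda$, as required.

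If $\kappa<0$, then $\varepsilon>0$. This proximal point is then unique, and $\varphi$ is coercive and so attains its minimum.

If $\kappa=0$, then $\varepsilon=0$. Add one point $\bar v=t\mathbf 1$ to the domain of $g$, with $g(\bar v)$ chosen so that $\varphi(\bar v)=-p/\gamma$. This point minimises $\varphi$. Since $Ju_s$ takes only two values, (7) shows that, for large $t$, $Q(s,\bar v)+g(\bar v)>0$ for all $s\in\Lambda$. The proximal points above are therefore unchanged. ∎

*Proof of Theorem IV.6.* We view (4) as stochastic mirror descent with mirror map $\nabla\psi$. Our Lyapunov function is a Bregman–Moreau envelope, a device taken from [15], [16].

Both $\psi$ and $\psi^*$ lie in $\mathcal H[\frac45,\frac54]$. By Lemma A.1, $g_1:=(\gamma g+\frac12\|\cdot\|^2)^*$ lies in $\mathcal H[0,\frac98]$ and $\nabla g_1=\mathrm{Prox}_{\gamma g}$. Let $\Psi=\frac14\|\cdot\|^2+\frac12\psi^*-g_1$. At $w=\nabla\psi(s)$, identity (9) and differentiation give
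$$\Psi(w)=\gamma\mathcal D(s),\qquad\nabla\Psi(w)=\tfrac12(w+s)-v=-r.$$
Since $\nabla\psi$ is onto, $\Psi\ge\gamma\varphi_\star$ everywhere. Define
$$G_s(y)=\Psi(y)+\tfrac3{10}\big[\psi^*(y)+\psi(s)-\langle s,y\rangle\big],\qquad V(s)=\min_yG_s(y).$$
The bracket is nonnegative, so $V\ge\gamma\varphi_\star$. The bracket and its gradient vanish at $y=w$.

Adding the curvature bounds shows that $G_s\in\mathcal H[\frac3{200},\frac32]$. If $\hat y$ is its minimiser, Lemma A.1 gives

$$\langle w-\hat y,r\rangle\le-\tfrac23\|r\|^2,\qquad0\le\gamma\mathcal D(s)-V(s)\le\tfrac{100}3\|r\|^2.\tag{17}$$

By the smoothness of $\psi$,
$$V(s+Pr)\le G_{s+Pr}(\hat y)\le V(s)+\tfrac3{10}\big[\langle w-\hat y,Pr\rangle+\tfrac58\|Pr\|^2\big].$$
Taking expectations and using (17) yields
$$\mathbb E_kV(s^{k+1})\le V(s^k)-\tfrac\pi{80}\|r^k\|^2.$$
By Lemma A.3, $\sum_k\mathbb E\|r^k\|^2\le80\gamma\Delta/\pi$ and $V(s^k)$ converges almost surely. By (17), so does $\mathcal D(s^k)$. Lemma IV.9 completes the proof. ∎

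**Remark IV.10** (Explicit form). Put $b_\pm=A\pm\rho(1-\theta)=q_\pm\big(1-\frac\lambda4(1+q_\pm)\big)$. Then
$$A^2-\rho^2\Omega_1^2=b_+b_--\rho^2(1-\pi)/\pi.$$
For $\lambda\le2$ and $\gamma L<1$ we have $b_->0$. Substituting $q_\pm$ shows that $\kappa_1>0$ is then equivalent to

$$(1-\pi)\gamma^2(L+\ell)^2<\pi(1-\gamma L)(1+\gamma\ell)\big(1-\tfrac\lambda2+\gamma L\big)\big(1-\tfrac\lambda2-\gamma\ell\big).\tag{18}$$

By (14) and Jensen's inequality, $\Omega_2\le\Omega_1$, so (18) implies $\kappa>0$. For $\lambda<2$ and any $\pi$, it holds for all small $\gamma$. At $\pi=1$ it reduces to the condition $\gamma\ell<1-\lambda/2$ of [6].

Now let $\lambda=1$. Since $\Omega\ge|1-\theta|$, condition (8) forces $b_+>0$, and hence $q_+<3$ and $\theta<5/4$. For $\pi\le2/5$, condition (8) is therefore equivalent to $\gamma L<1$ together with (18). In particular, the supremum of the admissible step-sizes is
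$$\frac{\sqrt\pi}{2(L+\ell)}\,(1+o(1))\qquad\text{as }\pi\to0.$$

**Remark IV.11** (Comparison with [1]). Let $\lambda=1$, $\pi\ge1/2$, $a=\gamma L$ and $b=\gamma\ell$. Condition (3) implies $a^2+2a+\frac52b<\frac12$. Thus $b<\frac15$ and $0<a+b<\frac25(1-a)(\frac12+a)$, which forces $a<1$. Using $1-a\le1+b$, we get
$$(a+b)^2<\tfrac6{25}(1-a)(1+b)(\tfrac12+a)<(1-a)(1+b)(\tfrac12+a)(\tfrac12-b).$$
So (3) implies (18), and hence (8).

### C. Convergence of Algorithm 1

Suppose that $\mathbb P(i\in\mathcal S^k\mid\mathcal F_k)=\pi_i>0$ for all $i$ and $k$. This allows a single group, such as one edge, to be active at a time. Put
$$\pi=\min_i\pi_i,\qquad\chi=\frac{\max_i\pi_i}\pi,\qquad\bar x^k=\frac{\sum_i\sum_{j\in\mathcal V_i}z_{ij}^k/\pi_i}{\sum_i|\mathcal V_i|/\pi_i}.$$

**Theorem IV.12.** *Let Assumption III.1 hold, let each $f_j$ be $n_jL$-smooth with $L>0$, and let $F_\star:=\inf F>-\infty$. Suppose that*
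$$\beta\ge32\chi L/\mu.$$

*i. Almost surely, $F(\bar x^k)$ converges, $\nabla F(\bar x^k)\to0$, and $x_j^k-\bar x^k\to0$ for every $j$. Every cluster point of $(x^k,y^k,z^k)$ satisfies the KKT conditions*
$$\mathcal Tx=z\in Z,\qquad y\in Z^\perp,\qquad\nabla f_j(x_j)+\sum_{i\in\mathcal N_j}y_{ij}=0\quad(j\in[n]).$$

*ii. If $y^0=0$ and all $z_{ij}^0$ equal $\bar x^0$, then*
$$\sum_{k\ge0}\mathbb E\|\nabla F(\bar x^k)\|^2\le\frac{NB}\pi,\qquad\sum_{k\ge0}\mathbb E\sum_jn_j\|\hat x_j^k-\bar x^k\|^2\le\frac B{961L^2\pi},$$
*where $B=40\beta(F(\bar x^0)-F_\star)+10\sum_j\|\nabla f_j(\bar x^0)\|^2/n_j$.*

*Proof.* As in synchronous primal–dual analyses such as [12], we combine the objective at an average with the distance to a moving equilibrium. Use the variables of Lemma IV.1 and drop the index $k$. Set $\delta=1/32$ and $\vartheta=\sqrt{\mu/\chi}\le1$, so that $\gamma L\le\delta\vartheta^2$.

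The gradient of $f$ within $U$ is given by $(\nabla_Uf(\mathcal Tx))_{ij}=\nabla f_j(x_j)/n_j$. It is $L$-Lipschitz on $U$, and $u=\Pi_Us-\gamma\nabla_Uf(u)$. Consequently

$$r=-Ks-\gamma R\,\nabla_Uf(u),\qquad K:=R(\Pi_Z-\Pi_U)=\tfrac12\big(I-R(2\Pi_U-I)\big).\tag{19}$$

*Step 1: the operator $K$.* The matrix $R(2\Pi_U-I)$ is orthogonal. Hence $\langle a,Ka\rangle=\|Ka\|^2$ for all $a$, and the range of $K$ is $(\ker K)^\perp$. Also $\ker K=C\oplus(U^\perp\cap Z^\perp)$.

On each plane of Lemma A.4, $(\Pi_Z-\Pi_U)^2=\sin^2\!\phi\cdot I$, and $\sin^2\phi\ge\mu$ by (6). On $U\cap Z^\perp$ and $U^\perp\cap Z$ this square is the identity. So every $b$ in the range of $K$ has a preimage of norm at most $\|b\|/\sqrt\mu$.

The operator $R-\Pi_C=R(I-\Pi_C)$ has norm at most one. It maps $U$ into $(\ker K)^\perp$, because it is symmetric, vanishes on $C$, and equals $-I$ on $U^\perp\cap Z^\perp$.

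*Step 2: a weighted average.* Let $W$ be the diagonal matrix equal to $\pi/\pi_i$ on group $i$. Let $\bar w$ be its mean diagonal entry, and write $\|a\|_W^2=\langle a,Wa\rangle$. Then $\chi^{-1}I\preceq W\preceq I$ and $\mathbb E_k(WP)=\pi I$.

The $W$-orthogonal projector onto $Z$ is $\Pi_Z$, and the one onto $C$ is $\bar\Pi=\Pi_CW/\bar w$. Thus $\bar s:=\bar\Pi s=\bar\Pi z$ has all its components equal to $\bar x$. By Pythagoras and (6),
$$\|u-\bar s\|_W^2=\|u-\bar\Pi u\|_W^2+\|\bar\Pi(u-z)\|_W^2\le\frac{\|(I-\Pi_Z)u\|^2}\mu+\|\Pi_Z(u-z)\|^2\le\frac{\|u-z\|^2}\mu.$$
Since $\|u-z\|=\|r\|$, we obtain

$$\|u-\bar s\|\le\|r\|/\vartheta.\tag{20}$$

*Step 3: the Lyapunov function.* Let $G=\gamma\Pi_C\nabla_Uf(\bar s)$, so that $\|G\|^2=\gamma^2\|\nabla F(\bar x)\|^2/N$. Let $a$ be the solution of least $W$-norm of

$$Ka=Ks+\gamma(R-\Pi_C)\nabla_Uf(\bar s).\tag{21}$$

This equation is solvable by Step 1. Put $X=\|Ka\|$, $Y=\|G\|/\vartheta$ and $M=\sqrt{X^2+Y^2}$. Then $\|a\|_W\le X/\sqrt\mu$ and $\|a\|\le X/\vartheta$. From (19)–(21),

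$$\|r+Ka+G\|\le\gamma L\|u-\bar s\|\le\delta\vartheta\|r\|.\tag{22}$$

Since $Ka\perp G$, it follows that $\|r\|\le M/(1-\delta)=\frac{32}{31}M$. Define
$$V=\frac{2\bar w\gamma}{\vartheta^2}\big(F(\bar x)-F_\star\big)+\frac12\|a\|_W^2.$$

*Step 4: one iteration.* The vector $s$ moves by $e=Pr$, and $\bar s$ moves by $\bar e=\bar\Pi e$. We have
$$\mathbb E_k\|e\|_W^2=\pi\|r\|^2,\qquad\mathbb E_k\bar e=\frac\pi{\bar w}\Pi_Cr,\qquad\bar w\|\bar e\|^2=\|\bar e\|_W^2\le\|e\|_W^2.$$
Let $r_{[i]}$ be the part of $r$ supported on group $i$. The triangle and Cauchy–Schwarz inequalities give
$$\mathbb E_k\|\bar e\|\le\frac\pi{\bar w}\sum_i\|\Pi_Cr_{[i]}\|\le\chi\pi\sum_i\sqrt{|\mathcal V_i|/N}\,\|r_{[i]}\|\le\chi\pi\|r\|.$$

By the descent lemma on $U$, the expected change of the first term of $V$ is at most

$$\frac{2\pi}{\vartheta^2}\langle G,r\rangle+\delta\pi\|r\|^2.\tag{23}$$

By Step 1, the right side of (21) changes by $K(e+b)$ for some $b$ with
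$$\|b\|_W\le\gamma L\|\bar e\|/\sqrt\mu\le\delta\sqrt\mu\,\|\bar e\|/\chi.$$
Hence $\|b\|_W\le\delta\|e\|_W$ and $\mathbb E_k\|b\|_W\le\delta\pi\sqrt\mu\,\|r\|$. By minimality, the new value of $\|a\|_W$ is at most $\|a+e+b\|_W$. The expected change of the second term of $V$ is therefore at most

$$\pi\langle a,r\rangle+\delta\pi X\|r\|+\tfrac12(1+\delta)^2\pi\|r\|^2.\tag{24}$$

Using (22) and $\langle a,Ka\rangle=X^2$, we find
$$\langle2G/\vartheta^2+a,\ r\rangle\le-X^2-2Y^2+XY+\delta(X+2Y)\|r\|.$$
Add (23) and (24), and use $XY\le X^2/4+Y^2$ and $2X+2Y\le3M$. This gives
$$\frac{\mathbb E_kV^{k+1}-V^k}\pi\le-\frac34M^2+3\delta M\|r\|+\Big(\delta+\frac{(1+\delta)^2}2\Big)\|r\|^2\le\Big(-\frac34+\frac{1339}{1922}\Big)M^2\le-\frac{M^2}{20}.$$

*Step 5: conclusions.* By Lemma A.3, $V^k$ converges almost surely and $\sum_k\mathbb EM_k^2\le20V^0/\pi$. So, almost surely, the quantities $a^k$, $\nabla F(\bar x^k)$, $r^k$, $u^k-z^k$ and $u^k-\bar s^k$ tend to zero, and $F(\bar x^k)$ converges.

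Almost surely, every agent is activated infinitely often. If $k'<k$ is the last activation of agent $j$ before $k$, then $x_j^k=\hat x_j^{k'}$ and $\hat x_j^k=\hat x_j^{k'+1}$. Hence $\|x_j^k-\hat x_j^k\|\le\|r^{k'}\|/(1-\gamma L)\to0$, and $x_j^k-\bar x^k\to0$. The KKT conditions follow by passing to the limit in
$$\nabla f_j(\hat x_j^k)+\sum_{i\in\mathcal N_j}\big[y_{ij}^k+\beta(\hat x_j^k-z_{ij}^k)\big]=0.$$

Under the initialisation in part ii, $Ks^0=0$ and $X_0^2\le\gamma^2\sum_j\|\nabla f_j(\bar x^0)\|^2/n_j$. Thus $20\vartheta^2\beta^2V^0\le B$. The two bounds now follow from
$$\|\nabla F(\bar x)\|^2\le N\vartheta^2\beta^2M^2,\qquad\|u-\bar s\|\le\frac{32M}{31\vartheta},\qquad\beta\vartheta^2\ge32L.\qquad∎$$

**Remark IV.13** (A penalty of order $L/\mu$ is needed). Let $\mu<4/5$, $d=1$ and $\beta\le L/\mu$. Activate all groups at every iteration, so that $\chi=1$. Take $f_j=n_j\beta\mu f_0$, where $f_0$ is bounded, $1$-smooth, and equal to $-x^2/2$ near zero. These functions are $n_jL$-smooth, and Lemma IV.1 applies with $\beta\mu$ in place of $L$.

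Near the origin, $u=\Pi_Us/(1-\mu)$, and the iteration is
$$s\mapsto(I-\Pi_Z)s+\frac{R\,\Pi_Us}{1-\mu}.$$
The minimum in (6) is attained on a plane of Lemma A.4 with $\sin^2\phi=\mu$. On that plane the map has determinant $1$ and trace $3-\frac1{1-\mu}\in(-2,2)$, so it is conjugate to a nontrivial rotation. Small nonzero orbits stay on an ellipse, and $\|\mathcal T\hat x^k-z^k\|=\|s^{k+1}-s^k\|$ stays bounded away from zero.

Thus no penalty independent of the graph can suffice. On every network with $\mu<4/5$, the penalty that Theorem IV.12 requires for equal activation probabilities, however small, is within a factor of $32$ of what the synchronous method needs.

## V. Numerical Comparison

We evaluate the thresholds for general $L$-smooth $f$ and no relaxation, that is, for $\ell=L$ and $\lambda=1$. Write $a=\gamma L$ and $q=(1+a)/(1-a)$.

In the first three columns of Table II, the threshold is the smallest positive root of $4(1-\pi)a^2=\pi(1-a^2)(\frac14-a^2)$. For $\pi\ge3/4$, condition (8) reads $1<q<3$ and $(1-\pi)(q^4+q^3)+\pi(1+q)<4q$.

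Condition (3) is not scale invariant. We evaluate it without the term $\gamma L^2$ and the factor $1+\gamma$, which can only enlarge its range.

**Table II.** Supremum of the admissible values of $\gamma L$, to three decimals.

| $\pi$ | $0.01$ | $0.1$ | $0.5$ | $0.75$ | $12/13$ | $1$ |
|---|---|---|---|---|---|---|
| Condition (3) of [1] | none | none | none | 0.049 | 0.089 | 0.108 |
| Exact condition (8) | 0.025 | 0.082 | 0.219 | 0.326 | 0.500 | 0.500 |

For $\pi\ge12/13$, random sampling retains the whole deterministic range $\gamma L<1/2$.

## VI. Conclusion

RBC-DRS does not need a majority of the coordinates to be active. Condition (8) gives its exact step-size range for a smooth plus a lower semicontinuous function. This range shrinks like the square root of the sampling probability, and weak convexity of the nonsmooth term removes that dependence. Asynchronous decentralised ADMM falls outside the smooth setting, but it too approaches stationarity with one active group per iteration, under an explicit penalty of order $\chi L/\mu$.

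## Appendix

### A. Background Definitions and Lemmas

A function $g$ is *prox-bounded* if $g+t\|\cdot\|^2$ is bounded below for some $t>0$. A function is *coercive* if its sublevel sets are bounded.

**Lemma A.1** (Smoothness and conjugacy [17]). *Let $a>0$. If $h$ is proper, lower semicontinuous and $a$-strongly convex, then $h^*\in\mathcal H[0,1/a]$, and $\nabla h^*(w)$ is the minimiser of $h-\langle w,\cdot\rangle$. If $h\in\mathcal H[a,b]$, then $h^*\in\mathcal H[1/b,1/a]$, $h^{**}=h$ and $\nabla h^*=(\nabla h)^{-1}$. In that case the minimiser $\hat y$ of $h$ satisfies, for all $y$,*
$$\langle\nabla h(y),y-\hat y\rangle\ge\frac{\|\nabla h(y)\|^2}b,\qquad h(y)-h(\hat y)\le\frac{\|\nabla h(y)\|^2}{2a}.$$

The use of interpolation theorems to build worst-case instances follows [20].

**Lemma A.2** (Wells [18]; see [19, Proposition 3.2 and Theorem 3.4]). *Let $S\subseteq\mathbb R^p$ be any set, with data $(h_s,\omega_s)\in\mathbb R\times\mathbb R^p$ for $s\in S$. There is a $1$-smooth $h$ on $\mathbb R^p$ with $h(s)=h_s$ and $\nabla h(s)=\omega_s$ on $S$ if and only if, for all $s,s'\in S$,*
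$$\Big|h_s-h_{s'}+\tfrac12\langle\omega_s+\omega_{s'},s'-s\rangle\Big|\le\tfrac14\big(\|s'-s\|^2-\|\omega_{s'}-\omega_s\|^2\big).$$

**Lemma A.3** (Supermartingale convergence [21]). *Let $V^k$ and $D^k$ be nonnegative and $\mathcal F_k$-measurable, with $V^0$ deterministic and $\mathbb E_kV^{k+1}\le V^k-D^k$. Then $V^k$ converges almost surely to a finite limit, and $\sum_k\mathbb ED^k\le V^0$.*

**Lemma A.4** (Two subspaces [22]). *Let $U$ and $Z$ be subspaces of $\mathbb R^p$. Then $\mathbb R^p$ is the orthogonal sum of $U\cap Z$, $U\cap Z^\perp$, $U^\perp\cap Z$, $U^\perp\cap Z^\perp$, and finitely many planes invariant under $\Pi_U$ and $\Pi_Z$. Each such plane meets $U$ and $Z$ in two lines forming an acute, nonzero angle $\phi$.*
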